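\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\HPF}{\textit{HPF}}

\title{Response Time of Deterministic Non-Clairvoyant Scheduling\\ Under Adversarial Injection of Dependent Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a system of $n$ servers into which an adversary of rate $r<1$ and burstiness $b$ injects jobs made of dependent tasks. We ask what response time can be guaranteed by a deterministic policy that is \emph{non-clairvoyant}, meaning that it learns of a task only when the dependencies of that task are met. Let $\Lambda$ be the largest depth of a job times the sum of the largest processing time and the largest activation delay. We show that the best guarantee of the form $F\cdot(b+\Lambda)$ has
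\[
F=(1-r)^{-n},
\]
up to factors polynomial in $n$ and $1/(1-r)$. The upper bound is attained by a work-conserving, non-preemptive policy that knows $r$ and uses a central coordinator. The lower bound holds for all sufficiently large $b$, even against preemptive policies. When preemption is allowed and $n$ is fixed, $F$ has exact order $(1-r)^{-(n-1)}$. We also show that a server topology is stable under all work-conserving policies exactly when $r\le 1/\kappa$, where $\kappa$ is the size of its largest strongly connected component.
\end{abstract}

\section{Introduction}

This work is about the time that a job made of dependent tasks can spend in a distributed system. A request to an application built from microservices is a typical example. It calls one service, the answer determines which services are called next, and the same service may be called many times before the request is over.

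Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro~\cite{CEFT} introduced the \emph{Adversarial Job Queueing} (AJQ) model for the worst-case analysis of such systems. An adversary chooses the jobs, their AND/OR dependencies and their arrival times, subject only to a bound on the load of each server. They asked whether some policy is stable at every rate below one, which topologies are always stable, and what happens when the policy also allocates tasks to servers.

Their motivation was to honor service level agreements, and this takes more than stability. It takes a bound on the response time, ideally proportional to the size of a burst plus the time that a job needs in an empty system. Moreover, in the example above, the policy cannot know in advance which tasks a job will generate. We show that a deterministic policy can give such a guarantee at every rate below one, and we determine the best factor of proportionality up to polynomial terms.

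\subsection{Related Work}

Queueing networks can be unstable although no server is overloaded~\cite{LK,RS}. Adversarial Queueing Theory (AQT)~\cite{BKRSW,AAFLLK} studies this phenomenon for packets. Andrews et al.~\cite{AAFLLK} proved that Longest-In-System (\textit{LIS}) and Shortest-In-System are stable at every rate $r<1$. Their delay bounds grow like $(1-r)^{-d}$ for routes of length $d$, and exponential growth in $d$ does occur for these policies~\cite{AAFLLK,AZ}. Weinard~\cite{W} proved superpolynomial lower bounds for a class of policies that keep no time information. Polynomial delay can be obtained with high probability by randomization~\cite{AAFLLK}, and deterministically by reading each route at injection time~\cite{AFGZ}.

In AJQ a job may return to a server many times, so its depth can be far larger than the number of servers. A bound exponential in the depth is then of little use. Theorem~1 of~\cite{CEFT} states a bound for \textit{LIS} that does not involve the depth, but it cannot hold as printed. For unit tasks without activation delays it reads $rb/(1-r)$, whereas a single chain through $n$ servers takes time $n$. We do not use that result.

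For a fixed set of packets with known routes, there are schedules of length linear in congestion plus dilation~\cite{LMR}. For general dependencies this fails unless the constant grows with the system~\cite{G}. Closest to our upper bounds is the work on two-machine preemptive job shops by Kimbrel and Saia~\cite{KS} and by Anderson, Jayram and Kimbrel~\cite{AJK}, in which the two machines rank the jobs in opposite orders. Our policies can be seen as two ways of extending that idea to $n$ servers.

Non-clairvoyant scheduling of dependent tasks has also been studied on identical processors, where any task can run anywhere. With a little spare capacity, serving the oldest job first is then within a constant factor of the optimal maximum response time~\cite{ALLM}. Without spare capacity, the loss can be linear in the number of processors~\cite{ADPZ}.

\subsection{Our Work}

Let $\Lambda=\lambda(T_{max}+D_{max})$, where $\lambda$, $T_{max}$ and $D_{max}$ bound the depth of a job, the processing time of a task and its activation delay. A burst can keep a server busy for time $b$, and a chain of $\lambda$ tasks can take time $\Lambda$ in an empty system. We therefore measure response times in units of $b+\Lambda$.

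Let $F(n,r)$ be the infimum of the numbers $F$ for which some deterministic non-clairvoyant policy on $n$ servers completes every job within time $F\cdot(b+\Lambda)$, against all adversaries of rate $r$. It is not clear a priori that $F(n,r)$ is finite. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for all $n\ge2$ and $0<r<1$,
\begin{equation}\label{eq:main}
\frac{1}{42\,n^{5/2}}\cdot\frac{1}{(1-r)^{n-1}}
\;\le\; F(n,r)\;\le\;
O\!\left(n^5\log\frac{n}{1-r}\right)\cdot\frac{1}{(1-r)^{n+1}}.
\end{equation}
In particular, $F(n,r)^{1/n}\to 1/(1-r)$ for every fixed $r$. The depth of the jobs thus costs only a linear term, while each server costs a factor $1/(1-r)$. To our knowledge, neither bound was known before.

Both bounds come from one covering problem. Our policy lends to groups of jobs \emph{tokens}, which are vectors of prices, one price per server, adding up to one. Each server serves the highest price on offer. The total paid by a group is at most its largest load on a server. If the tokens are spread densely enough, then the servers together earn at a rate above $r$, wherever the groups happen to be waiting. Conversely, against any policy, the adversary can attach price vectors to the pending jobs, and it can keep the earning rate below $r$ unless these vectors are densely spread.

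We also prove the following results.
\begin{itemize}
\item A variant of the policy that does not know $r$ is universally stable (Corollary~\ref{cor:universal}). Like the original, it uses a coordinator.
\item With preemption and fixed $n$, the best factor is $\Theta((1-r)^{-(n-1)})$ (Theorem~\ref{thm:preempt}). If there are no activation delays, the resulting response time bound does not depend on the structure of the jobs at all.
\item Let $\kappa$ be the size of the largest strongly connected component of a topology. All work-conserving policies are stable on it if and only if $r\le1/\kappa$ (Theorem~\ref{thm:threshold}). If $\kappa\ge2$ and the policy also knows the topology and $b+\Lambda$, then $\kappa$ replaces $n$ in the exponents of~\eqref{eq:main} (Theorem~\ref{thm:kappa}).
\item The lower bound in~\eqref{eq:main} uses large bursts. An exponential lower bound with a smaller base holds for constant $b$ and for chains of unit tasks that never repeat a server (Theorem~\ref{thm:small}).
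\item The upper bound in~\eqref{eq:main} is unchanged when the policy must choose the server of each task from a given set (Corollary~\ref{cor:alloc}).
\end{itemize}

\section{Model}

We recall the AJQ model of~\cite{CEFT} and specify what a policy may know. There are $n\ge2$ servers, numbered $1,\dots,n$. Time is continuous and the system is empty before time $0$.

{\bf Jobs.} A job is a finite set of tasks. Each task has a server, a processing time in $[T_{min},T_{max}]$ with $T_{min}>0$, an activation delay in $[0,D_{max}]$, and a family of \emph{feasibility sets}, which are sets of tasks of the same job. The task \emph{depends} on the members of these sets. It becomes \emph{feasible} once the job has been injected and all the tasks of one feasibility set are completed. After its activation delay it becomes \emph{active}, which means that it can be executed, and it stays active until it is completed.

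A job is \emph{pending} from its injection until all its tasks are completed. The length of this period is its \emph{response time}. A \emph{chain} is a job whose tasks form a sequence, with each task waiting only for the preceding one.

{\bf Layers.} Layer $i$ of a job consists of the tasks that are in no earlier layer and have a feasibility set contained in layers $1,\dots,i-1$. All jobs are \emph{doable}, that is, every task has a layer. We write $\lambda$ for the largest number of layers of an injected job, and put $\Lambda=\lambda(T_{max}+D_{max})$. The following is immediate from the definition.

\begin{observation}\label{obs:layers}
In a pending job, every unfinished task of least layer is feasible. If a job has been injected and its layers $1,\dots,i-1$ are completed by time $t$, then each task of layer $i$ has become active by time $t+D_{max}$.
\end{observation}

{\bf Adversary.} Let $0<r\le1$ and $b>1$. An \emph{$(r,b)$-adversary} injects jobs with a bounded number of tasks, so that for each server $s$ and each time interval $I$,
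\begin{equation}\label{eq:adv}
\text{the jobs injected in $I$ have total processing time at most } r|I|+b \text{ at } s.
\end{equation}
Throughout, $\eps=1-r$. A system is \emph{stable} if the number of active tasks is bounded over time. A policy is \emph{universally stable} if it is stable against every adversary with $r<1$.

{\bf Topologies.} A \emph{topology} is a directed graph $G$ on the servers, possibly with loops. An adversary \emph{respects} $G$ if $(s,s')$ is an arc whenever a task at $s'$ depends on a task at $s$. No topology is imposed unless we say so.

{\bf Scheduling policy.} All our policies are deterministic. A policy is \emph{non-clairvoyant} if its actions up to time $t$ depend only on the injection times up to $t$ and on the tasks that have become feasible by $t$, together with their jobs, parameters and histories. It may combine information from all servers instantly. By Observation~\ref{obs:layers}, it can tell when a job is completed.

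A policy is \emph{work conserving} if a server with an active task is never idle. Tasks are not preempted unless we say so. When several events coincide, the servers make their choices last.

Our lower bounds allow preemption, idling, and knowledge of all the parameters. In their proofs we choose the next tasks of a chain while the policy runs. This is legitimate because the policy is deterministic and non-clairvoyant: if the resulting chains are injected fully specified, the execution is the same.

\section{Response Time of Scheduling Policies}

In this section we prove~\eqref{eq:main}. We first solve the covering problem, and then use it for the upper and the lower bound.

\subsection{Covers}

For $m\in\mathbb R_{\ge0}^n$ let $|m|=\sum_s m_s$. Inequalities between vectors are coordinatewise. A \emph{price vector} is a vector $p\ge0$ with $|p|=1$.

\begin{definition}
Let $0<\rho<1$. A finite set of price vectors is a \emph{$\rho$-cover} if, for every $m\ge0$ with $|m|\le\rho$, it contains some $p\ge m$.
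\end{definition}

Related coverings are used in statistics under the name of ratio covers~\cite{CLMQZ}. We need the exact base of the exponential growth in $n$. Part~(b) below is the standard random covering argument.

\begin{lemma}\label{lem:cover}
(a) Every $\rho$-cover has at least $(1-\rho)^{1-n}/(7\sqrt n)$ elements.

(b) Some $\rho$-cover has at most $3n\ln\bigl(2n^2/(1-\rho)\bigr)\,(1-\rho)^{1-n}$ elements.
\end{lemma}

\begin{proof}
(a) Fix an integer $k\ge0$. Give $(\{1,\dots,n\}\times\mathbb R_{\ge0})^k$ the product of counting and Lebesgue measures. For a point $y=((s_1,u_1),\dots,(s_k,u_k))$, let $m_s(y)=\max\{u_i:s_i=s\}$, with $\max\emptyset=0$. For a price vector $p$, the set $\{y:m(y)\le p\}$ has measure $|p|^k=1$. The size of a $\rho$-cover is therefore at least the measure of $Y=\{y:|m(y)|\le\rho\}$.

Fix $s_1,\dots,s_k$, and let $k_s$ be the number of occurrences of $s$. By Dirichlet's integral, the corresponding part of $Y$ has measure
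\[
\int_{\sum m_s\le\rho}\ \prod_{s:\,k_s>0}k_s\,m_s^{k_s-1}\,dm_s
=\rho^k\,\frac{\prod_s k_s!}{k!}.
\]
Exactly $k!/\prod_s k_s!$ sequences have these multiplicities. Summing over the multiplicities, we find that $Y$ has measure
\[
\binom{k+n-1}{k}\rho^k=(1-\rho)^{-n}\Pr[Z=k],
\]
where $Z$ is a negative binomial variable of variance $n\rho/(1-\rho)^2$. By Chebyshev's inequality, $Z$ is within $2\sqrt n/(1-\rho)$ of its mean with probability at least $3/4$. That range contains at most $5\sqrt n/(1-\rho)$ integers. Hence $\Pr[Z=k]\ge(1-\rho)/(7\sqrt n)$ for some $k$.

(b) Round each $m$ with $|m|\le\rho$ up to a vector $m'$ whose coordinates are multiples of $(1-\rho)/n^2$. Then $1-|m'|\ge(1-\rho)(1-1/n)$, and at most $(2n^2/(1-\rho))^n$ vectors $m'$ arise. A uniformly random price vector is at least $m'$ with probability
\[
(1-|m'|)^{n-1}\ge(1-\rho)^{n-1}/e.
\]
By the union bound, $\lceil e\,n\ln(2n^2/(1-\rho))(1-\rho)^{1-n}\rceil$ independent samples form a $\rho$-cover with positive probability. This number is within the stated bound.
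\end{proof}

\subsection{Response Time of \HPF}

The policy \emph{Highest-Price-First} (\HPF) works in batches. Whenever no batch is in progress and some job is pending, all pending jobs form a new \emph{batch}, which is in progress until they are all completed. The \emph{width} of a batch is the length of the shortest interval containing its injection times.

The parameters of the policy are an integer $M$ and a $\rho$-cover with $N$ elements, called \emph{tokens}. A batch of width $X$ is processed as follows.
\begin{itemize}
\item Its injection interval is cut into $M$ parts of length $X/M$. The jobs injected in one part form a \emph{group}. If $X=0$, all jobs go to the first group.
\item A free token is given at once to an unfinished group that has none, if there is such a group. The group returns the token when all its jobs are completed.
\item A free server $s$ considers its active tasks that belong to token holders, and starts one whose token $p$ has the largest $p_s$. If there is none, it starts any other active task, whether or not that task is in the batch.
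\end{itemize}
All remaining choices follow a fixed rule. A coordinator is needed only to form the batches and groups and to pass on the tokens. Circulating tokens are familiar from production control~\cite{SWH}. Here they are all different, and they determine the priorities.

\begin{lemma}\label{lem:batch}
Against an $(r,b)$-adversary, and whatever the servers are doing when it starts, a batch of width $X$ is completed within time
\[
\frac{rX+Mb}{\rho}+nN\left(\frac{rX}{M}+b\right)+M\Lambda .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:adv}, a group has load at most $w=rX/M+b$ at each server. Call a task \emph{priced} if it is started while its group holds a token $p$. While such a task runs at server $s$, put $m_s(t)=p_s$. At all other times put $m_s(t)=0$. A group holds only one token in its life, and so it contributes at most $\sum_s p_sw=w$ to the integral of $|m(t)|$. Thus
\begin{equation}\label{eq:income}
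\int|m(t)|\,dt\le Mw .
\end{equation}

A group holding $p$ is \emph{matched} at time $t$ if some server $s$ is running a priced task and $m_s(t)\ge p_s$. We claim that a group holds its token unmatched for a total time of at most $\Lambda$.

Let the group receive $p$ at time $c_0$, and let $K$ be its job that is completed last. Let $c_i$ be the first time, not before $c_0$, at which layers $1,\dots,i$ of $K$ are completed. If $c_i>c_{i-1}$, then some task $k$ of layer $i$ ends at time $c_i$, say at server $s$. By Observation~\ref{obs:layers}, $k$ has become active by time $c_{i-1}+D_{max}$. Consider a time $t$ with
\[
c_{i-1}+D_{max}+T_{max}\le t<c_i .
\]
Since $k$ is active, server $s$ is running some task $k'$ at time $t$, and it started $k'$ after time $c_{i-1}+D_{max}$. When it did so, $k$ was available and the group held $p$. Hence $k'$, which may be $k$ itself, is priced, and $m_s(t)\ge p_s$. The group is therefore unmatched for at most $D_{max}+T_{max}$ time in each interval $[c_{i-1},c_i)$. This proves the claim.

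Outside a set of times of measure at most $M\Lambda$, all token holders are thus matched. Call the remaining times during the batch \emph{regular}.

Suppose that all tokens are held at a regular time $t$. Then $|m(t)|\ge\rho$. Otherwise we could increase every coordinate of $m(t)$ slightly and find a token $p$ with $p_s>m_s(t)$ for all $s$, and its holder would be unmatched. By~\eqref{eq:income}, these times have measure at most $Mw/\rho$.

Finally, once a token stays free, every unfinished group holds a token. At most $N$ groups then remain, and their total work is at most $Nnw$. Some server executes part of this work at every later regular time. Adding the three bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n\ge2$ and $0<r<1$, the parameters of \HPF\ can be chosen, depending only on $n$ and $r$, so that against every $(r,b)$-adversary all response times are
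\[
O\!\left(\frac{n^5\log(n/\eps)}{\eps^{\,n+1}}\right)\cdot(b+\Lambda).
\]
The policy is deterministic, non-clairvoyant, work conserving and non-preemptive.
\end{theorem}

\begin{proof}
Take $\rho=r+\eps/n$, so that $1-\rho=\eps(1-1/n)$. Lemma~\ref{lem:cover}(b) gives a $\rho$-cover with $N\le9n\ln(4n^2/\eps)\,\eps^{1-n}$. Take $M=\lceil2n^2N/\eps\rceil$. Then
\[
\frac r\rho\le1-\frac{\eps}{n},\qquad \frac1\rho\le n,\qquad \frac{nN}{M}\le\frac{\eps}{2n}.
\]
By Lemma~\ref{lem:batch}, a batch of width $X$ lasts at most $(1-\frac{\eps}{2n})X+2nM(b+\Lambda)$. Put
\begin{equation}\label{eq:Xstar}
X^*=\frac{4n^2M}{\eps}\,(b+\Lambda).
\end{equation}
A batch of width at most $X^*$ then lasts at most $X^*$.

Each batch either has width $0$ or consists of jobs injected during the preceding batch. By induction, all batches have width and duration at most $X^*$. A job stays for at most the rest of one batch and the whole of the next. Its response time is therefore at most $2X^*$, which is the stated bound.
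\end{proof}

By~\eqref{eq:adv} and $T_{min}>0$, bounded response times imply stability. For stability alone, the policy does not need to know $r$.

\begin{corollary}\label{cor:universal}
For every $n$, a variant of \HPF\ is universally stable.
\end{corollary}

\begin{proof}
Let $\rho_j,N_j,M_j$ be the parameters chosen above for rate $1-1/j$. For a batch of width $X$, use the largest integer $j\in[2,X]$ with $M_j\le\sqrt X$, or $j=2$ if there is none. As $X\to\infty$ we have $j\to\infty$, so $\rho_j\to1$, $nN_j/M_j\to0$ and $M_j=o(X)$.

Fix an adversary with $r<1$. The bound of Lemma~\ref{lem:batch} is $(r+o(1))X$, and it is bounded when $X$ is bounded. Hence there is some $X_0$ such that a batch of width at most $X_0$ lasts at most $X_0$. The induction above now applies.
\end{proof}

\subsection{A Lower Bound for All Non-Clairvoyant Policies}

We now show that every policy can be forced to hold about as many jobs as a cover has elements. This already happens on a ring.

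\begin{theorem}\label{thm:lower}
Let $G$ be a strongly connected topology on $n\ge2$ servers, let $0<r<1$, and put $\nu=\eps^{1-n}/(7\sqrt n)$. There is $b_0=b_0(n,r)$ such that the following holds for all $b\ge b_0$. For every deterministic non-clairvoyant policy, even one that preempts or idles, some $(r,b)$-adversary respecting $G$ causes at least $\nu$ jobs to be pending at once, and causes a response time of at least $\nu b/3$. It injects only chains, with $T_{max}=1$, $D_{max}=0$ and $\lambda\le n^2b$.
\end{theorem}

\begin{proof}
Let $N=\lceil\nu\rceil-1<\nu$. By Lemma~\ref{lem:cover}(a) and continuity, there is $\rho\in(0,r)$ such that no set of at most $N$ price vectors is a $\rho$-cover. Put $\beta=b^{-3/4}$, and for $x\in\mathbb R^n$ define the usual exponential potential and its gradient,
\[
\Phi(x)=\frac1\beta\ln\sum_s e^{\beta x_s},
\qquad
p_s(x)=\frac{\partial\Phi}{\partial x_s}(x)=\frac{e^{\beta x_s}}{\sum_{s'}e^{\beta x_{s'}}}.
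\]
Then $p(x)$ is a price vector and $\max_sx_s\le\Phi(x)$. Adding $1$ to a coordinate of $x$ increases $\Phi$ by at most $1$.

{\bf The jobs.} One chain is injected at each of the times $0,b/r,2b/r,\dots$. A chain is a sequence of \emph{steps}, each with a \emph{target} server. The first step is a unit task at its target. A later step follows a walk in $G$, with between $1$ and $n$ arcs, from the previous target to its own. It has a task of length $1/(n^2b)$ at each interior vertex of the walk, and then a unit task at the target. A step is created when the job is injected or when the previous step ends.

The \emph{state} of a job is the vector $x$ in which $x_s$ counts its completed steps with target $s$. The job ends as soon as $\Phi(x)\ge b-2$. Its final state has $x_s<b-1$ for all $s$. It therefore has fewer than $nb$ steps and fewer than $n^2b$ tasks, and its load at each server is less than $b$. Thus~\eqref{eq:adv} holds however the targets are chosen. Over the life of a job, $\Phi$ increases by at least
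\[
g=b-2-\frac{\ln n}{\beta}=(1-o(1))\,b\qquad(b\to\infty).
\]

{\bf The targets.} Cut time into phases of length $H=b/(r\lceil\sqrt b\,\rceil)$, so that injections occur only at the start of a phase. Consider a phase $[t,t+H)$, after the completions and the injection at time $t$. If more than $N$ jobs are pending, we stop injecting and finish the chains with arbitrary targets.

Otherwise the vectors $p(x)$ of the pending jobs do not form a $\rho$-cover. So there is $m\ge0$ with $|m|\le\rho$ such that each pending job $K$, in its current state $x$, has a server $s_K$ with $p_{s_K}(x)<m_{s_K}$. All steps of $K$ created during this phase get target $s_K$.

{\bf The increase of the potential.} Suppose that we never stop. Consider the steps that end in $(t,t+H]$. At most $N$ of them were created before $t$, and each of those increases $\Phi$ by at most $1$.

Each of the other steps runs its unit task within $[t,t+H]$, so at most $H$ of them have a given target $s$. The increase of $\Phi$ in such a step is the integral of $p_s$ along a segment of length one. On that segment, $x_s$ exceeds its value at time $t$ by at most $H+1$, and no coordinate is below its value at time $t$. The increase is therefore at most $e^{\beta(H+1)}m_s$.

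Summed over all jobs, the increase of $\Phi$ per unit of time is thus at most
\[
e^{\beta(H+1)}\rho+N/H=\rho+o(1)\qquad(b\to\infty).
\]
On the other hand, at most $N$ jobs are pending at the start of each phase. Jobs are then completed at long-run rate $r/b$, and the increase per unit of time is at least $gr/b=r-o(1)$. Since $\rho<r$, this is a contradiction for all $b\ge b_0(n,r)$.

Hence at some time at least $N+1\ge\nu$ jobs are pending. The oldest of them has age at least $Nb/r\ge(\nu-1)b$. Also, each chain contains at least $g$ unit tasks, and $g\ge b/2$ for large $b$. Some response time is therefore at least $\max\{\nu-1,1/2\}\,b\ge\nu b/3$.
\end{proof}

This adversary has $b+\Lambda\le2n^2b$, which gives the lower bound in~\eqref{eq:main}. If $G$ contains all arcs and loops, we can use walks of one arc, and then all tasks have unit length.

\subsection{Scheduling Policies that Preempt}

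For fixed $n$, the two sides of~\eqref{eq:main} differ by a factor of about $\eps^{-2}$. With preemption this gap can be closed, at the cost of a worse dependence on $n$. The base case below is the rule of opposite orders from~\cite{KS,AJK}.

\begin{theorem}\label{thm:preempt}
Let $n\ge2$, $0<r<1$ and $q=\lceil2n/\eps\rceil$. Some deterministic, non-clairvoyant, preemptive policy, depending only on $n$ and $r$, has response times at most
\[
\frac4\eps\,q^{\,n-2}\,(3b+\lambda D_{max})
\]
against every $(r,b)$-adversary.
\end{theorem}

\begin{proof}
Let $B$ be a set of jobs already injected, all within an interval of length $X$. For $2\le k\le n$ we define a rule $R_k(B)$ for servers $1,\dots,k$. It is invoked only at times when $B$ is unfinished and has no active task at servers $k+1,\dots,n$.

For $R_2(B)$, order the jobs by injection time. Server $1$ serves the first job that has an active task there, and server $2$ serves the last job that has an active task there.

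For $R_k(B)$ with $k>2$, cut the interval into $q$ equal parts, with job sets $B_1,\dots,B_q$. Server $k$ serves the last $B_j$ that has an active task there. The rule $R_{k-1}(B_j)$ is invoked for the first unfinished $B_j$ that has no active task at server $k$, if there is one.

Put $\gamma=3b+\lambda D_{max}$. We claim that, whatever other service $B$ receives, $R_k(B)$ is invoked for a total time of at most
\[
U_k(X)=(1+1/q)^{k-2}\,rX+q^{k-2}\gamma-b .
\]

{\bf Case $k=2$:} Let $K$ be the job of $B$ completed last. By Observation~\ref{obs:layers}, $K$ is pending without an active task for at most $\lambda D_{max}$ time. At any other time of invocation, either server $1$ serves $K$ or an earlier job, or server $2$ serves $K$ or a later job. Apply~\eqref{eq:adv} on each side of the injection time of $K$. The total time is at most $rX+2b+\lambda D_{max}=U_2(X)$.

{\bf Case $k>2$:} Let $B_i$ be the part completed last. Consider a time of invocation. If $B_i$ has an active task at server $k$, then that server serves one of $B_i,\dots,B_q$. If not, then $R_{k-1}$ is invoked for one of $B_1,\dots,B_i$. The total time is at most
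\[
(q-i+1)\frac{rX}{q}+b+i\,U_{k-1}(X/q)
\le(1+1/q)^{k-2}rX+q^{k-2}\gamma-(q-1)b\le U_k(X).
\]

The policy forms batches as \HPF\ does and invokes $R_n$ on the current batch. Servers left unused run any active task. Since $(1+1/q)^{n-2}r\le e^{\eps/2}(1-\eps)\le1-\eps/2$, a batch of width $X$ lasts at most $(1-\eps/2)X+q^{n-2}\gamma$. We conclude as in Theorem~\ref{thm:upper}, with $X^*=2q^{n-2}\gamma/\eps$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that for fixed $n$ the best factor among preemptive policies is $\Theta((1-r)^{-(n-1)})$.

\section{Topological Stability}

Let $\kappa$ be the number of servers in a largest strongly connected component of a topology $G$. In this section we show that $\kappa$ determines the rate above which scheduling matters for stability, and also the exponent in the best response time. We list the components so that every arc stays in its component or goes to a later one.

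Suppose that a job has no unfinished task in the components before a component $C$. Its tasks in $C$ depend only on tasks in $C$ or in earlier components. From then on, Observation~\ref{obs:layers} therefore holds for its tasks in $C$ taken alone.

\begin{theorem}\label{thm:threshold}
Let $G$ be a topology and $0<r\le1$.

(a) If $r\le1/\kappa$, every work-conserving non-preemptive policy is stable against every $(r,b)$-adversary respecting $G$.

(b) If $r>1/\kappa$, the policy that gives priority to the longest task, with any rule for ties, is unstable against some $(r,2)$-adversary respecting $G$.
\end{theorem}

\begin{proof}
(a) We show by induction that, for each component $C$, the number of jobs with an unfinished task in $C$ is bounded. Let $V(t)$ be the remaining work in $C$ of the jobs injected by time $t$.

Consider a time $\tau$ at which $C$ has no active task. By induction, boundedly many jobs have unfinished tasks in earlier components. Any other job with work in $C$ has a feasible task there that is not yet active. That task became feasible in $[\tau-D_{max},\tau]$, at the injection of the job or at the completion of one of its tasks. The number of injections and completions in such an interval is bounded, by~\eqref{eq:adv} and $T_{min}>0$. Each job carries at most $nb$ work, so $V(\tau)\le V_0$ for a constant $V_0$.

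During an interval $I$ in which $C$ always has an active task, at least $|I|$ work is done in $C$, and at most $\kappa(r|I|+b)\le|I|+\kappa b$ is injected there. Hence $V(t)\le V_0+\kappa b$ at all times. So $C$ never has more than $\kappa+(V_0+\kappa b)/T_{min}$ unfinished tasks.

(b) As in~\cite{LK,RS}, we make the servers take turns. Here $\kappa\ge2$. Take a closed walk $v_0,\dots,v_{\ell-1}$, using no loops, through all the servers of a largest component. Indices are taken modulo $\ell$. A \emph{long} task at server $s$ has length $1/\mu_s$, where $\mu_s$ is the number of occurrences of $s$ in the walk. A \emph{short} task has length $\eta$, where $0<\eta<1/\ell$ and $1+\ell\eta<\kappa r$. There are no activation delays.

Each task has an integer \emph{position} $j$ and runs at $v_j$. The \emph{front} is the largest position of a task that has become active so far, and is initially $0$. A job injected when the front is $f$ has one short task at each of the positions $f,\dots,f+\ell-1$, and one long task at each of the positions $f+1,\dots,f+\ell$. The short task at position $f$ is feasible at once. The tasks at position $j+1$ wait only for the short task at position $j$. A job loads each server by at most $1+\ell\eta<2$. We inject one every $(1+\ell\eta)/r$ time units, after any simultaneous completions, which gives an $(r,2)$-adversary.

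We claim that, when a short task of position $f$ is started for the first time, all active tasks are short and have position $f$. This holds for $f=0$. Assume it for $f$. When that first task ends, the front becomes $f+1$, and no further task of position $f$ appears. Server $v_f$ completes its short tasks of position $f$, one every $\eta$ time units, and each completion activates a long task at $v_{f+1}$. These long tasks have priority and last more than $\eta$. Hence $v_{f+1}$ runs all of them before it starts any short task. At that point only short tasks of position $f+1$ are active, which proves the claim.

This description also shows that two long tasks never run simultaneously. But long tasks bring work at rate $\kappa r/(1+\ell\eta)>1$. The number of pending jobs is therefore unbounded, and each pending job has an active task.
\end{proof}

Thus the topologies that are stable under all such policies at all rates are exactly those whose only cycles are loops. For the ring, about which~\cite{CEFT} asks specifically, the threshold is $1/n$.

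\begin{theorem}\label{thm:kappa}
Let $G$ have $\kappa\ge2$, and let $0<r<1$. Some deterministic, non-clairvoyant, work-conserving, non-preemptive policy that knows $G$, $r$ and $b+\Lambda$ has response times
\[
O\bigl(n\,\kappa^5\log(\kappa/\eps)\,\eps^{-(\kappa+1)}\bigr)\cdot(b+\Lambda)
\]
against the $(r,b)$-adversaries respecting $G$. Conversely, Theorem~\ref{thm:lower} holds for $G$ with $\kappa$ in place of $n$.
\end{theorem}

\begin{proof}
For the lower bound, inject only into a largest component.

For the upper bound, choose the parameters of Theorem~\ref{thm:upper}, and $X^*$ from~\eqref{eq:Xstar}, with $\kappa$ in place of $n$. Each component has its own tokens, and smaller components are padded with unused servers. Let \emph{frame} $f\ge0$ consist of the jobs injected in $[fX^*,(f+1)X^*)$. At time $(f+i)X^*$, the $i$-th component ($i\ge1$) starts a batch made of its tasks of frame $f$.

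We show by induction on $f+i$ that this batch ends by time $(f+i+1)X^*$. When it starts, frame $f$ is finished in all earlier components, and the previous batch of this component is over. Observation~\ref{obs:layers} then holds within the component. In particular, the policy can tell when a group is finished there. Lemma~\ref{lem:batch} applies and bounds the duration by $X^*$. Since there are at most $n$ components, all response times are at most $(n+1)X^*$.
\end{proof}

\section{Job Properties and the Response Time}

In this section we show that the exponential loss persists when the jobs are as simple as packets. We also show that \HPF\ can take over the allocation of tasks at no extra cost.

\subsection{Jobs that Visit Each Server at Most Once}

In the proof of Theorem~\ref{thm:lower}, $b_0$ grows exponentially with $n$. That theorem alone would therefore allow a guarantee that is polynomial in $n$ and $b$ but not linear in $b$. The next result rules this out. It contrasts with the polynomial bound of~\cite{AFGZ} for packets whose routes are known. The coloring in the proof is in the spirit of Schulman's tree codes~\cite{S}, and we have not optimized the constants.

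\begin{theorem}\label{thm:small}
Let $n\ge10^4$, $d=\lfloor n/10^4\rfloor$ and $0<r\le1$. Every deterministic non-clairvoyant policy, even one that preempts or idles, has a response time of at least $2^{rd/4-2}$ against some adversary of the following kind. It injects jobs $1/r$ time units apart, and each job is a chain of $d$ unit tasks at distinct servers, without activation delays. Such an adversary satisfies~\eqref{eq:adv} for every $b\ge1$.
\end{theorem}

\begin{proof}
Let $h$ be the largest integer less than $r(d/4-1)$, so that $h\ge rd/4-2$. We show that some response time is at least $2^h$. This is trivial if $h\le0$, so assume $h\ge1$.

A \emph{cell} is a time interval $[a2^j,(a+1)2^j)$, with integers $a\ge0$ and $0\le j\le h$. Under inclusion, the cells form a sequence of binary trees whose roots have length $2^h$. A \emph{pattern} is a set of $d$ cells that lies in two consecutive trees and is closed under taking parents.

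{\bf The coloring.} Set aside $d$ spare servers and use the other $n-d$ as colors. Color the cells of the first two trees independently and uniformly, and repeat the coloring with period $2^{h+1}$. The cells of a pattern are distinct modulo this period. Adding a common root turns them into a binary tree with $d+1$ nodes. By the Catalan bound, there are at most $4^d$ patterns modulo the period.

Expose the colors of a pattern one at a time. Each repeats an earlier color with probability at most $d/(n-d)\le2^{-13}$. There are thus $d/4$ or more repetitions with probability at most $2^d2^{-13d/4}$. Since $4^d2^d2^{-13d/4}<1$, we can fix a coloring in which every pattern has more than $3d/4$ distinct colors.

{\bf The jobs.} We inject $J$ jobs, starting at time $0$. The $i$-th task of a job is chosen at the time $\tau$ when the job is injected or its previous task ends. At that time the job \emph{marks} the longest cell containing $\tau$ that it has not marked before. Such a cell exists, because the choices of a job are at least one time unit apart. The task goes to the server given by the color of this cell. If the job has already used that server, the task goes instead to the $i$-th spare server.

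{\bf Counting.} Suppose that all response times are less than $2^h$. Then the cells marked by each job form a pattern. At most two of them are roots, so at least $(d-2)/2$ of them have a child marked by the same job.

If a cell $I$ has such a child, the child was marked after $I$ and at a time in $I$. The task chosen when $I$ was marked was therefore executed entirely within $I$. Fewer than $d/4$ tasks of the job go to spare servers. Hence at least $d/4-1$ of its tasks are executed within their cell, at the server that colors that cell, and in a cell of length at least $2$.

Over all jobs, a cell $I$ accounts for at most $|I|$ such tasks. All jobs end by time $J/r+2^h$. Summing over the $h$ possible cell lengths gives
\[
J\,(d/4-1)\le h\,(J/r+2^{h+1}).
\]
For large $J$, this contradicts $h<r(d/4-1)$.
\end{proof}

\subsection{Tasks with a Choice of Servers}

Consider the extension proposed in~\cite{CEFT} in which each task has a set of eligible servers, with the same processing time at each. The set is revealed when the task becomes feasible, and the policy may move the task between queues until it starts. The adversary promises only that some allocation, unknown to the policy, satisfies~\eqref{eq:adv}.

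\begin{corollary}\label{cor:alloc}
Theorem~\ref{thm:upper} and Corollary~\ref{cor:universal} hold in this model, with each server work conserving for its own queue.
\end{corollary}

\begin{proof}
While a group holds token $p$, place each of its unstarted tasks at an eligible server with the smallest $p_s$. Place all other tasks at any eligible server.

The proof of Lemma~\ref{lem:batch} uses~\eqref{eq:adv} in only two ways. First, a group has total work at most $nw$, and this does not depend on the allocation. Second, a group contributes at most $w$ to~\eqref{eq:income}. Each priced task now contributes no more than it would at its server in the promised allocation, so this also holds. The rest of the argument is unchanged.
\end{proof}

\section{Future Work}

Without preemption, our bounds place the exponent of $1/(1-r)$ between $n-1$ and $n+1$, and we do not know its exact value. We also do not know whether the base $1/(1-r)$ of Theorem~\ref{thm:lower} can be forced with bursts of polynomial size. Theorem~\ref{thm:small} gives only a smaller base.

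Our policies rely on a coordinator, and \HPF\ uses exponentially many tokens. It would be interesting to know whether servers that see only their own queues can guarantee a response time linear in $b+\Lambda$ at every rate below one. Finally, our lower bounds concern deterministic policies. The best expected response time of randomized non-clairvoyant policies is a separate question, which we have not addressed.

\end{document}
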